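# Consensus with Differentially Private Communication Delays: A Conductance Law and a Minimum-Cut Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time multi-agent systems in which the communication delays are themselves private. Each link $e$ has a constant delay with no known upper bound. This delay must remain $\varepsilon_e$-differentially private, in the pure sense and over the infinite horizon, against an eavesdropper who reads every message and every released estimate. The agents share no secret keys, but their protocol may be nonlinear and randomized and may use unlimited bandwidth. We determine two speed limits exactly. First, on every directed graph, the supremum of the almost sure exponential rates at which one agent can converge to another agent's initial state is the effective conductance between them, with link $e$ acting as a one-way resistor of conductance $\varepsilon_e$. The optimal rate of exact average consensus equals the reciprocal of the largest effective resistance on bidirectional trees. It is within a factor $O(\log^2N)$ of this value on connected undirected graphs with $N$ agents and symmetric budgets. The conductance is also the entropy threshold for following a noise-free unstable linear leader. Second, if the consensus value only has to be an unbiased estimate of the average, then the optimal mean square exponent on every strongly connected graph is the minimum cut of the budgets. Protecting the initial histories as well does not lower this exponent.

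## 1. Introduction

The members of a multi-agent system (MAS) reach consensus by exchanging messages, which arrive late [2] and may be overheard. Differential privacy was brought into consensus in [3], its cost in accuracy was analyzed in [4], and growing noise was allowed in [5]. Wang, Zong, Wang, and Zhang [1] recently treated delays and privacy together. They protect each agent's whole initial history by a Laplace mechanism, and they prove mean square and almost sure consensus with an infinite-horizon privacy guarantee.

In [1] the delay is a fixed parameter, unrelated to the private data. However, positions are a motivating example of those data, and the latency of a link depends on where its endpoints are. Protecting positions therefore requires protecting delays. The mechanism of [1] does not do so, however fast its noise grows (Proposition 4.1).

The closest earlier work concerns other secrets or a single processor. Privacy of the network topology is studied in [6, 7], and the throughput cost of hiding routes from traffic analysis in [8]. The running time of a program is protected in [9, 10, 11]. These papers use random padding and identify the obstacle that an unbounded range creates for pure privacy. We know of no result that determines how fast a network can agree while hiding its delays.

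The difficulty is that an agent can pretend to be late but cannot pretend to be early. Whatever it forwards within $\ell$ steps would have been a guess if its delay had exceeded $\ell$. Informally, a link with budget $\varepsilon$ can therefore forward only $\varepsilon\ell$ nats with lag at most $\ell$ *during its entire lifetime*. The $m$th nat must wait about $m/\varepsilon$ steps, and these waiting times add along a path like resistances. We prove that this picture gives the exact limit for arbitrary protocols.

The contributions are as follows. All of them concern the model of Section 2.2.

- **A conductance law.** The optimal almost sure rate between any two agents of a directed graph is their effective conductance (Theorem 3.2). The converse averages space-time cuts whose heights are the *squares* of an electrical potential.
- **Consequences for MASs.** We find the optimal rate of exact average consensus on bidirectional trees, and bound it within $O(\log^2N)$ on connected undirected graphs (Theorem 3.4). We also obtain the threshold for following a general linear leader (Corollary 3.5).
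- **A minimum-cut law.** For unbiased consensus on a strongly connected graph, the optimal mean square exponent is the minimum cut (Theorem 4.2). It can be approached while giving the initial histories any prescribed privacy level.

Throughout, logarithms are natural and $t_+=\max\{t,0\}$. We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information, and we use their chain rule and data processing inequality [17].

## 2. Preliminaries and problem formulation

This section introduces the graph quantities, the model, and two lemmas whose proofs are given in Appendices A and B.

### 2.1. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $N\ge2$ agents. A link $e=(j,i)$ lets Agent $i$ hear Agent $j$ and has a budget $\varepsilon_e\in(0,\infty)$. Put $|\varepsilon|=\sum_e\varepsilon_e$. For $\psi\in\mathbb R^{\mathcal V}$, let

$$
\nabla_e\psi=(\psi_i-\psi_j)_+,\qquad \mathcal D(\psi)=\sum_{e\in\mathcal E}\varepsilon_e(\nabla_e\psi)^2 .
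$$

The effective conductance from $p$ to $v\ne p$, the largest effective resistance, and the minimum cut are

$$
C(p,v)=\min_{\psi_p=0,\ \psi_v=1}\mathcal D(\psi),\qquad
R_{\max}=\max_{p\ne v}\frac1{C(p,v)},\qquad
\mu=\min_{\emptyset\ne S\subsetneq\mathcal V}\ \sum_{e\text{ entering }S}\varepsilon_e .
$$

We call $\mathcal G$ *undirected* if every link has a reverse link with the same budget. In this case $1/C(p,v)$ is the usual effective resistance [14]. A *bidirectional tree* is a tree with links in both directions, whose budgets may differ.

The following fact is standard.

**Lemma 2.1.** *The minimum defining $C(p,v)$ is attained at some $\psi\in[0,1]^{\mathcal V}$. The flow $f_e=\varepsilon_e\nabla_e\psi$ is a sum of flows along paths $P$ from $p$ to $v$. Their weights $w_P>0$ add up to $C(p,v)$, and $\psi$ increases strictly along each path.*

*Proof.* Truncating $\psi$ to $[0,1]$ does not increase $\mathcal D$, so a minimizer exists. Since $\mathcal D$ is differentiable, $f$ is conserved outside $\{p,v\}$. Its value is $\sum_ef_e\nabla_e\psi=C(p,v)$. It has no cycles because $\psi$ increases along it. ∎

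### 2.2. Problem formulation

Consider the scalar agents

$$
x_i(k+1)=x_i(k)+u_i(k),\qquad k\ge0,
$$

with initial histories $H_i=\{x_i(s)\}_{s\le0}$. Put $H=(H_1,\dots,H_N)$ and $\bar x=N^{-1}\sum_ix_i(0)$.

At time $k$, Agent $i$ broadcasts a message $\theta_i(k)$ in a standard Borel space. The message includes its current estimate $y_i(k)$. The input $u_i(k)=y_i(k)-x_i(k)$ gives $x_i(k+1)=y_i(k)$, so we state convergence in terms of the estimates.

Each link has a constant delay $d_e\in\mathbb Z_{\ge0}$. A *protocol* generates the messages at time $k$, independently given the past, from Markov kernels

$$
\theta_i(k)\sim K^d_{i,k}\Bigl(\,\cdot\ \Big|\ H_i;\ \theta_i(s),\,s<k;\ \theta_j(s),\,s\le k-1-d_{ji},\ (j,i)\in\mathcal E\Bigr).
\tag{2.1}
$$

The kernel $K^d_{i,k}$ may depend on $d$ only through the delays entering $i$. The graph, the budgets, and the clock are public. Independent private coins and private memory are covered by conditioning on the agent's own earlier messages, as in Kuhn's theorem on behavior strategies [18].

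The eavesdropper observes the infinite transcript $\{\theta_i(k)\}$, but not the reception times. Its law is denoted by $\mathbb P_{H,d}$.

**Definition 2.2.** A protocol is *delay-private* if $\mathbb P_{H,d}\le e^{\varepsilon_e}\mathbb P_{H,d'}$ for all $H$ and all $d,d'$ that differ by one on a single link $e$. Following [1], it is *$\epsilon^\star$-history-private* if $\mathbb P_{H,d}\le e^{\epsilon^\star}\mathbb P_{H',d}$ whenever $H,H'$ differ for one agent only, by at most a given $\Delta_H>0$ in the $\ell_1$ norm.

Iterating delay privacy gives

$$
\mathbb P_{H,d}\le\exp\Bigl(\sum_e\varepsilon_e|d_e-d'_e|\Bigr)\mathbb P_{H,d'} .
\tag{2.2}
$$

**Definition 2.3.** Let $r>0$. Agent $v$ converges to $z$ with *almost sure rate* $r$ if

$$
\limsup_{k\to\infty}k^{-1}\log|y_v(k)-z|\le-r\quad\text{a.s.}
$$

A protocol achieves *unbiased consensus with mean square exponent* $r$ if, for all $H$ and $d$, there is a square-integrable $x^\star$ with $\mathbb Ex^\star=\bar x$ and

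$$
\limsup_{k\to\infty}k^{-1}\log\mathbb E|y_i(k)-x^\star|^2\le-r,\qquad i\in\mathcal V .
$$

**Remark 2.4.** If a bound $D$ on the delays is known, waiting $D$ steps on every link hides them perfectly. The finite-time bounds (2.3) and (4.1) below compare only delays that exceed the true ones by at most the horizon. They therefore remain valid up to time $D-\max_ed_e$. We make no claim for $(\varepsilon,\delta)$-privacy.

### 2.3. Private relays and an information inequality

All our protocols are built from one mechanism, which combines random padding with randomized response. A *relay* with budget $\eta>0$ on $e=(j,i)$ is run by Agent $i$. It draws once a private integer $G\ge0$ with $\mathbb P(G=g)=(1-e^{-\eta})e^{-\eta g}$ and uses the padded delay $\tau=d_e+G$.

The relay broadcasts a sequence of symbols, finitely many per time step. For each symbol $\alpha$, the following are specified in advance:

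- a finite alphabet $\mathcal A_\alpha$ with at least two letters;
- a start time $s_\alpha\ge0$ and a lag $L_\alpha\ge0$;
- a *nominal value*, given as a function of $\theta_j(0),\dots,\theta_j(s_\alpha)$;
- a nondecreasing *profile* $z_\alpha:\mathbb Z_{\ge0}\to[0,\infty)$.

The symbol is broadcast at time $s_\alpha+1+L_\alpha$. Using fresh coins, it equals its nominal value with probability $e^{-z_\alpha(\tau)}$ and is otherwise uniform on the remaining letters. We require:

**(R1)** $\sum_\alpha\bigl(z_\alpha(t+1)-z_\alpha(t)\bigr)\le\eta$ for every $t\ge0$.

**(R2)** $z_\alpha(t)$ is constant for $t>L_\alpha$. Either this constant is $\log|\mathcal A_\alpha|$, or the nominal value is a fixed letter.

Condition (R2) makes the relay causal. If $d_e\le L_\alpha$, the agent has received the nominal value, and it has learned $d_e$ from the arrival of $\theta_j(0)$. Otherwise $\tau>L_\alpha$, and the law of the symbol depends on neither.

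In a *relay protocol*, each agent broadcasts at time $0$ a possibly random function of its history and runs finitely many relays with independent coins. Everything else it broadcasts is a fixed function of that initial message and of its own relay symbols so far.

**Lemma 2.5.** *A relay protocol is delay-private if the budgets of the relays on each link $e$ add up to at most $\varepsilon_e$.*

The next lemma applies to every protocol of the form (2.1).

**Lemma 2.6.** *Consider a delay-private protocol and fix $d$. Let $H_p$ be random and the other histories fixed. Let $\psi\in[0,1]^{\mathcal V}$ satisfy $\psi_p=0$, and put*

$$
Z_a=\{\theta_i(t):\ i\in\mathcal V,\ 0\le t<a\psi_i^2\},\qquad a\ge1 .
$$

*Then, for every integer $T\ge1$,*

$$
\int_1^TI(H_p;Z_a)\,\frac{da}{a^2}\le\mathcal D(\psi)\log T+2|\varepsilon| .
\tag{2.3}
$$

## 3. Consensus

We first show that relays obey the series and parallel rules for resistors.

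Suppose some agents hold real inputs $\xi_i$, and some designated receivers want their sum. A *plan* is a finite nonempty list of transfers. Each transfer sends over a link $(j,i)$ a sum whose terms are chosen among the input of $j$ and the values that $j$ received earlier in the list. At the end, every receiver must be able to form $\sum_i\xi_i$ in the same way.

Each transfer has a budget $\eta>0$. A *chain* is a sequence of transfers, each of which uses the value of the preceding one. The *resistance* $\Lambda$ of a plan is the largest sum of $1/\eta$ along a chain.

**Lemma 3.1.** *Consider finitely many plans for the same task, with resistances $\Lambda_1,\Lambda_2,\dots$. Suppose that all their budgets on each link $e$ add up to at most $\varepsilon_e$. For every $0<r<\sum_l1/\Lambda_l$, some delay-private relay protocol makes every receiver converge to $\sum_i\xi_i$ with almost sure rate $r$, for all inputs and delays.*

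*Proof.* Each holder broadcasts its input at time $0$. Fix an integer base $Q\ge2$ and write $\xi_i=\sum_{n\in\mathbb Z}\xi_{i,n}Q^{-n}$, where $\xi_{i,n}$ is a digit of $|\xi_i|$ multiplied by the sign of $\xi_i$. The sum $\sum_i\xi_{i,n}$ is determined by its residue modulo $2NQ$. Put $\kappa=\log(2NQ)$.

Run each plan in rounds $m=1,2,\dots$. Each round processes one digit position modulo $2NQ$. A transfer with budget $\eta$ is implemented by one relay, whose $m$th symbol has

$$
L_m=\lceil m\kappa/\eta\rceil,\qquad z_m(t)=\min\{\kappa,(\eta t-(m-1)\kappa)_+\}.
$$

Its nominal value is the sum prescribed by the transfer. Its start time is the latest broadcast time of the round-$m$ symbols it uses, or $0$ if there are none. Since $\sum_mz_m(t)=\eta t$, (R1) holds, and (R2) is immediate. Lemma 2.5 gives privacy.

A symbol is certainly correct once $(m-1)\kappa\ge\eta\tau$. Hence, almost surely, only finitely many rounds are corrupted. Round $m$ of plan $l$ ends at a deterministic time, which is at most $m\kappa\Lambda_l+O(1)$. Thus at least $(k/\kappa)\sum_l1/\Lambda_l-O(1)$ rounds have ended by time $k$.

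Number all rounds in order of their ending times. Assign the positions $1,2,3,\dots$ to the rounds whose numbers are not perfect squares. Assign positions to the other rounds so that every integer occurs infinitely often. A receiver forms its estimate from the latest result for each position, using zero where it has none.

Almost surely, every corrupted result is eventually overwritten, and the finitely many nonzero positions $n\le0$ are eventually received. From then on the error is at most $NQ^{-n(k)}$, where

$$
n(k)\ge(1-o(1))\frac k\kappa\sum_l\frac1{\Lambda_l}.
$$

Since $(\log Q)/\kappa\to1$ as $Q\to\infty$, a large base gives the rate $r$. ∎

**Theorem 3.2 (conductance law).** *Let $p\ne v$ be agents of a directed graph, and let $r>0$.*

1. *If $r<C(p,v)$, some delay-private protocol makes Agent $v$ converge to $x_p(0)$ with almost sure rate $r$, for all $H$ and $d$.*
2. *If a delay-private protocol has this property for all $H$ and at least one $d$, then $r\le C(p,v)$.*

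*Proof.* Take $\psi$, $f$, and $w_P$ from Lemma 2.1.

For part 1, regard each path $P$ as a plan and give its transfer on $e$ the budget $w_P/\nabla_e\psi$. On a link that is used, the budgets add up to $f_e/\nabla_e\psi=\varepsilon_e$. The resistance of $P$ is

$$
\sum_{e\in P}\frac{\nabla_e\psi}{w_P}=\frac1{w_P}.
$$

Since $\sum_Pw_P=C(p,v)$, Lemma 3.1 applies.

For part 2, let $\xi=x_p(0)$ be uniform on $[0,1]$ and fix all other data. For $0<r'<r$, the event $E_k=\{|y_v(k)-\xi|\le e^{-r'k}\}$ has probability tending to one. If $\xi$ and $y_v(k)$ were independent with the same marginals, its probability would be at most $2e^{-r'k}$. Data processing gives

$$
I(\xi;y_v(k))\ge\mathbb P(E_k)(r'k-\log2)-\log2 .
\tag{3.1}
$$

As $\psi_v=1$, the family $Z_a$ contains $y_v(\lceil a\rceil-1)$. Therefore $\liminf_{a\to\infty}I(\xi;Z_a)/a\ge r'$. Dividing (2.3) by $\log T$ and letting $T\to\infty$ yields $r'\le\mathcal D(\psi)=C(p,v)$. ∎

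**Remark 3.3.** A limit of $\varepsilon$ nats per step on each link would let a path of any length carry $\varepsilon$ nats per step. Delay privacy allows only $\varepsilon/n$ on a path with $n$ links. It thus differs from the data-rate constraints of [12, 13]. Theorem 3.2 also shows that neither coding nor feedback improves on routing along the electrical flow.

We next require all agents to converge. Let $r_{\rm av}$ be the supremum of the rates $r$ for which some delay-private protocol makes every agent converge to $\bar x$ with almost sure rate $r$, for all $H$ and $d$.

**Theorem 3.4.** *If $\mathcal G$ is strongly connected, then $r_{\rm av}\le1/R_{\max}$. Equality holds on every bidirectional tree. On every connected undirected graph,*

$$
\frac1{121\,(\log N)^2R_{\max}}\le r_{\rm av}\le\frac1{R_{\max}} .
$$

*Proof.* For the upper bound, set $x_p(0)=N\xi$ and all other initial states to zero. The proof of Theorem 3.2(2) gives $r_{\rm av}\le C(p,v)$ for every $p\ne v$. For the lower bounds, apply Lemma 3.1 with $\xi_i=x_i(0)/N$.

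On a tree, $1/C(p,v)$ is the sum of $1/\varepsilon_e$ along the path from $p$ to $v$. This follows from the Cauchy–Schwarz inequality, with the optimal potential constant on the side branches. Let each link $(j,i)$ carry, with its full budget, the sum of the inputs on the side of $j$. The chains of this plan are the simple directed paths, so its resistance is $R_{\max}$.

Now let $\mathcal G$ be undirected. We shrink a set $U$ of active agents in stages, starting from $U=\mathcal V$ and stopping at one agent.

*One stage.* Choose $n=\lfloor|U|/2\rfloor$ disjoint pairs in $U$. Join each pair by its unit electrical flow, which has energy at most $R_{\max}$. With independent random orientations, the sum of these flows has expected energy at most $nR_{\max}$. Fix orientations meeting this bound, and let $S$ be the set of sinks.

Let $\phi$ vanish on $U\setminus S$ and satisfy $\sum_j\varepsilon_{ji}(\phi_i-\phi_j)=\mathbf 1_S(i)$ at all other agents. The maximum principle gives $\phi\ge0$. By Thomson's principle [14], the flow $f_e=\varepsilon_e\nabla_e\phi$ has the least energy among flows from $U\setminus S$ that deliver one unit to each agent of $S$. Hence

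$$
\sum_{i\in S}\phi_i=\mathcal D(\phi)\le nR_{\max}.
$$

The set $S'=\{i\in S:\phi_i\le2R_{\max}\}$ therefore has at least $n/2\ge|U|/6$ elements. Decomposing $f$ gives, for each $i\in S'$, a probability distribution on paths from $U\setminus S$ to $i$. The expected number of these paths through $e$ is at most $f_e$. Remove $S'$ from $U$.

*The plans.* The number of stages is $M\le\log N/\log(6/5)$. Choose one path for every removed agent, independently. Each outcome defines a plan. First, in the order of the stages, each removed agent sends its accumulated sum backward along its path. The last active agent then holds the total. Second, in the reverse order of the stages, the total is sent forward along the same paths.

If the outcome has probability $w$, give a transfer on a path link $e$, or on its reverse, the budget $w/(M\nabla_e\phi)$, where $\phi$ is the potential of its stage. Within one stage, a directed link is used in only one of the two passes. Summed over outcomes, each stage thus uses at most $\varepsilon_e/M$ on each link.

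A chain meets at most $2M$ paths, each contributing at most $2MR_{\max}/w$. Lemma 3.1 gives

$$
r_{\rm av}\ge\frac1{4M^2R_{\max}}\ge\frac1{121(\log N)^2R_{\max}} .\qquad∎
$$

For general linear agents $x_i(k+1)=Ax_i(k)+Bu_i(k)$, let the histories and estimates be vectors, and let Agent $p$ be a leader with $u_p\equiv0$. Agent $v$ *follows* the leader if $y_v(k)-x_p(k)\to0$ almost surely, for all $H$ and $d$. If $A+BF$ is Schur stable, the input $u_v=F(x_v-y_v)$ then gives $x_v(k)-x_p(k)\to0$. Define

$$
h(A)=\sum_\lambda\log\max\{1,|\lambda|\},
$$

where the sum runs over the eigenvalues of $A$ with multiplicity.

**Corollary 3.5.** *Agent $v\ne p$ can follow the leader under a delay-private protocol if $h(A)<C(p,v)$, and cannot if $h(A)>C(p,v)$. On a bidirectional tree, the same statement holds for all followers simultaneously, with threshold $\min_{v\ne p}C(p,v)$.*

*Proof.* We use the argument of the data-rate theorem [13]. Conductance is homogeneous of degree one in the budgets. If $h(A)<C(p,v)$, we can therefore divide the budgets among the real Jordan coordinates of $x_p(0)$ so that each is sent at a rate exceeding $\log\max\{1,|\lambda|\}$ for its eigenvalue $\lambda$. Let $y_v(k)$ be $A^k$ times the current estimate of $x_p(0)$. On a tree, use the plan that forwards away from $p$.

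Conversely, let $x_p(0)$ be uniform on the unit ball of the unstable subspace. For each fixed $y$, a volume comparison shows that $\|A^kx_p(0)-y\|\le1$ has probability at most $e^{-kh(A)}$. As in (3.1), following the leader forces $I(x_p(0);y_v(k))\ge(1-o(1))kh(A)$. Lemma 2.6 then gives $h(A)\le C(p,v)$. ∎

## 4. Privacy analysis

This section protects delays and histories together. With link-dependent delays and messages indexed by their sending times, the protocol of [1] reads

$$
\theta_i(k)=x_i(k)+w_i(k),\qquad
u_i(k)=c(k)\sum_ja_{ij}\bigl(\theta_j(k-d_{ji})-x_i(k-d_{ji})\bigr).
$$

Here the $w_i(k)$ are independent Laplace variables with scales $b_i(k)>0$. Messages with negative indices are treated as known constants.

**Proposition 4.1.** *If $c(k)>0$ for infinitely many $k$ and $a_{ij}>0$, then this protocol has no finite privacy budget for $d_{ji}$, whatever the noise scales.*

*Proof.* Choose $k\ge d_{ji}$ with $c(k)>0$. Given the earlier transcript, $\theta_i(k+1)$ is a Laplace variable whose center is affine in that transcript. The coefficient of $\theta_j(k-d_{ji})$ is $c(k)a_{ij}$, and it becomes zero when $d_{ji}$ increases by one. Since the transcript has a positive density, the difference between the two centers is essentially unbounded. So is the ratio of the conditional densities. A budget $\varepsilon$ would bound this ratio by $e^{2\varepsilon}$. ∎

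As in [1], we now allow a random consensus value. The agents can then round their data and need to exchange only finitely many digits. The limit comes from the probability that these digits have not yet arrived.

**Theorem 4.2 (minimum-cut law).** *Let $\mathcal G$ be strongly connected.*

1. *If a delay-private protocol achieves unbiased consensus with mean square exponent $r$, then $r\le\mu$.*
2. *For all $0<r<\mu$, $\epsilon^\star>0$, and $\delta>0$, some protocol is delay-private and $\epsilon^\star$-history-private and achieves unbiased consensus with mean square exponent $r$. Its estimates also converge almost surely, and*

$$
\operatorname{Var}(x^\star)\le\frac1N\Bigl(\frac{2\Delta_H^2}{(\epsilon^\star)^2}+\frac{\delta^2}4\Bigr).
$$

*Proof.* For part 1, let $S$ attain $\mu$, and take $v\in S$ and $p\notin S$. Let $H^0$ be the zero history, and obtain $H^1$ from it by setting $x_p(0)=N$. Given $d$ and $k$, obtain $d'$ by adding $k$ to each delay entering $S$.

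Under $d'$, the law of $y_v(k)$ is the same for both histories, whereas $\mathbb Ex^\star$ is $0$ for one and $1$ for the other. For at least one of them, the mean square error is therefore at least $1/4$. By (2.2), the $L^2$ norms under $d$ and $d'$ are equivalent, so the limit $x^\star$ is the same function of the transcript under both. Applying (2.2) again gives

$$
\max_{H\in\{H^0,H^1\}}\mathbb E_{H,d}|y_v(k)-x^\star|^2\ge\tfrac14e^{-\mu k}.
\tag{4.1}
$$

Hence $r\le\mu$.

We prove part 2 in four steps.

*Step 1: the data.* Following the one-shot mechanism of [4], Agent $i$ adds Laplace noise of scale $\Delta_H/\epsilon^\star$ to $x_i(0)$. It rounds the result at random, without bias, to a neighboring point $\delta\beta_i$ of $\delta\mathbb Z$, and broadcasts $\beta_i$ at time $0$. The histories are never used again in a message, so history privacy follows by post-processing the Laplace mechanism [16]. The variable $x^\star=(\delta/N)\sum_i\beta_i$ has the required mean and variance.

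*Step 2: the relays.* Fix a large integer $J>N$. Each link $e$ runs one relay with budget $\varepsilon_e$ and padded delay $\tau_e$. This relay has two kinds of symbols.

For each $t\ge0$ there is a binary *pilot* with start time $0$, lag $t$, and nominal value $1$. Its profile at $\tau_e$ is $(1-1/J)\varepsilon_e\mathbf 1\{\tau_e>t\}$.

The other symbols are grouped into epochs $m\ge m_0$. In epoch $m$, put

$$
h=h_m=\lceil(1+1/J)^m\rceil,\qquad\mathcal A_m=\{-h^2,\dots,h^2\}\cup\{\perp\},
$$

where $\perp$ denotes an erasure. For $1\le g\le J$, say that *cell $g$ of link $e$ passes* if the pilots with $(g-1)h\le t<gh$ all equal $1$.

Send one packet for every simple directed path and every choice of positive integers $g_e$ on its links with $\sum_eg_e\le J$. Its initial value is the integer $\beta_p$ of the first agent, clipped to $[-h^2,h^2]$. On link $e$, the value forwarded by the preceding agent is the nominal value of a symbol with lag $g_eh$. The start time is the time at which that value was broadcast. The profile at $\tau_e$ is

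$$
\log|\mathcal A_m|\cdot\min\{1,(\tau_e/h-g_e+1)_+\}.
$$

The receiving agent forwards this symbol if cell $g_e$ passes, and forwards $\perp$ otherwise. The epoch ends by time $Jh+N$.

Condition (R2) holds for both kinds of symbols. The pilots contribute $(1-1/J)\varepsilon_e$ to the sum in (R1). The packets contribute at most

$$
M_J\sum_{m\ge m_0}\frac{\log|\mathcal A_m|}{h_m},
$$

where the number $M_J$ of packets per epoch does not depend on $m$. For large $m_0$, this is at most $\varepsilon_e/J$ on every link. Lemma 2.5 gives delay privacy.

*Step 3: decoding.* Fix an epoch and agents $p\ne v$. A *pattern* assigns to each link an integer $n_e\in\{0,\dots,J\}$ and a set $\Phi_e\subseteq\{1,\dots,n_e\}$. Its weight is

$$
W=\sum_e\varepsilon_e(n_e+|\Phi_e|).
$$

In the true pattern, $n_e=\min\{J,\lceil\tau_e/h\rceil\}$, and $\Phi_e$ is the set of passing cells among the first $n_e$.

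An integer $\beta\in[-h^2,h^2]$ and a pattern are *compatible* with the packets from $p$ to $v$ if the following hold:

- every packet with $g_e>n_e$ on all its links ends with the value $\beta$;
- every packet with $g_e\notin\Phi_e$ on all its links ends with $\beta$ or $\perp$.

The true clipped value and the true pattern are compatible. Indeed, a link with $g_e>n_e$ forwards correctly, and a link with $g_e\le n_e$ and $g_e\notin\Phi_e$ erases. Agent $v$ selects a compatible pair of least weight, breaking ties by a fixed rule.

Suppose it selects a wrong value, with pattern $(n',\Phi')$ and weight $W'$. On any simple path from $p$ to $v$, let $g_e$ be the least integer exceeding $n_e$ that is not in $\Phi'_e$. Then $g_e\le n_e+|\Phi'_e|+1$.

If $\sum_eg_e\le J$, the corresponding packet ends with the true value by the first condition. By the second condition for the selected pair, it ends with the wrong value or $\perp$. This is impossible. Hence the sum of $n_e+|\Phi'_e|$ along every such path is at least $J-N$.

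By the max-flow min-cut theorem, there is a flow of value $\mu$ from $p$ to $v$ within the capacities $\varepsilon_e$. Summing over its paths gives

$$
\sum_e\varepsilon_e(n_e+|\Phi'_e|)\ge\mu(J-N).
$$

The same inequality holds with the two patterns exchanged. Adding the two gives $W+W'\ge2\mu(J-N)$. Since $W'\le W$, a decoding error implies that the true pattern has weight $W\ge\mu(J-N)$.

*Step 4: the error probability.* If $n_e=n\ge1$, then $\tau_e>(n-1)h$, which has probability at most $e^{\varepsilon_ed_e-\varepsilon_e(n-1)h}$. Given such a $\tau_e$, the first $n-1$ cells pass independently, each with probability $e^{-(1-1/J)\varepsilon_eh}$. The links are independent, so a pattern of weight $W$ has probability at most

$$
\exp\Bigl(\sum_e\varepsilon_ed_e-(1-1/J)h\,(W-2|\varepsilon|)\Bigr).
$$

The number of patterns does not depend on $h$.

Let $y_v(k)$ be $\delta/N$ times the sum of the values decoded in the last completed epoch, including the agent's own clipped value. Before the first epoch ends, put $y_v(k)=0$. The last completed epoch satisfies $k/(J+1)-O(1)\le h\le k$. A decoding error therefore has probability $O(e^{-r_Jk})$, where

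$$
r_J=\frac{(1-1/J)\bigl(\mu(J-N)-2|\varepsilon|\bigr)}{J+1}\longrightarrow\mu\qquad(J\to\infty).
$$

If no value is clipped, the estimate equals $x^\star$ unless a decoding error occurs, and its error is always at most $2\delta h^2$. By the Laplace tails, clipping contributes $O(e^{-ck^2})$ to the mean square error for some $c>0$. Thus

$$
\mathbb E|y_v(k)-x^\star|^2=O(k^4e^{-r_Jk}).
$$

Choose $J$ with $r_J>r$. The errors are summable, so the convergence is also almost sure. ∎

**Remark 4.3.** Step 3 adapts classical errors-and-erasures decoding. The pilots make a wrong symbol about twice as costly, in the exponent, as a missing one. Max-flow bounds for low-rate error exponents of memoryless channel networks appear in [15].

**Remark 4.4.** Suppose that moving Agent $i$ changes its history by at most $\Delta_H$ and each incident delay by at most one. Under the protocol of Theorem 4.2, the two transcript laws differ by a factor of at most

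$$
\exp\Bigl(\epsilon^\star+\sum_{e\text{ incident to }i}\varepsilon_e\Bigr).
$$

The position is thus protected against inference from both values and timing.

## 5. Example

Consider the five-agent graph of [1], in which Agent $i$ hears Agents $i-1$ and $i-2$ modulo $5$. Give every link the budget $\varepsilon$.

Sets of one, two, three, and four agents have $2,3,3,2$ entering links, respectively. Hence the optimal mean square exponent for unbiased consensus is $2\varepsilon$.

From Agent 1 to Agent 5, the optimal potential is

$$
\psi=\bigl(0,\tfrac38,\tfrac12,\tfrac58,1\bigr).
$$

Its flow uses the paths $1\to3\to5$, $1\to2\to4\to5$, and $1\to2\to3\to4\to5$, with weights $\varepsilon/2$, $\varepsilon/4$, and $\varepsilon/8$. Thus $C(1,5)=7\varepsilon/8$. Agent 5 can follow a scalar leader $x_1(k+1)=ax_1(k)$ if $|a|<e^{7\varepsilon/8}$, and cannot if $|a|>e^{7\varepsilon/8}$.

On an undirected path with $N$ agents and equal budgets, the two laws separate further. The optimal mean square exponent for unbiased consensus is $\varepsilon$, whereas $r_{\rm av}=\varepsilon/(N-1)$.

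## 6. Conclusion

Pure differential privacy for constant, unbounded delays imposes two exact limits on a MAS. Effective conductance governs how fast a real value can pass from one agent to another. The minimum cut governs the mean square exponent of unbiased consensus, with or without privacy for the initial histories.

The exact value of $r_{\rm av}$ on general graphs remains open, as does the size of the logarithmic gap in Theorem 3.4. Time-varying private delays and weaker privacy notions are not covered by these proofs.

## Appendix A. Proof of Lemma 2.5

Fix $H$, a finite horizon, and the initial messages, whose law does not depend on $d$. The rest of the transcript is determined by finitely many relay symbols. Once their values are fixed, so are all nominal values.

The probability of these symbols is a product of one factor for each relay. For a relay with budget $\eta$ on $e$, the factor is

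$$
P(d_e)=(1-e^{-\eta})\sum_{g\ge0}e^{-\eta g}F(d_e+g),
$$

where

$$
F(t)=\prod_{\alpha\text{ nominal}}e^{-z_\alpha(t)}
\prod_{\alpha\text{ not nominal}}\frac{1-e^{-z_\alpha(t)}}{|\mathcal A_\alpha|-1}.
$$

The second product is nondecreasing in $t$. Hence (R1) gives $F(t+1)\ge e^{-\eta}F(t)$, and so $P(d_e+1)\ge e^{-\eta}P(d_e)$. Dropping the term $g=0$ gives $P(d_e)\ge e^{-\eta}P(d_e+1)$.

Multiplying over the relays on $e$ proves both privacy inequalities at every finite horizon. The monotone class theorem extends them to the infinite transcript. ∎

## Appendix B. Proof of Lemma 2.6

Let $\ell\in\mathbb Z_{\ge0}^{\mathcal E}$ be supported on the links entering Agent $i$. Define

$$
D_{i,t}(\ell)=\mathbb E\,\mathrm{KL}\bigl(K^d_{i,t}\,\big\|\,K^{d+\ell}_{i,t}\bigr)\ge0 .
$$

Both kernels are evaluated along the transcript generated under $d$, and the expectation includes $H_p$. Replacing $d$ by $d+\ell$ changes only the kernels of Agent $i$. The chain rule and (2.2) therefore give

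$$
\sum_{t\ge0}D_{i,t}(\ell)=\mathbb E\,\mathrm{KL}(\mathbb P_{H,d}\|\mathbb P_{H,d+\ell})\le\sum_e\varepsilon_e\ell_e .
\tag{B.1}
$$

For $b\ge1$, define $\ell^i(b)$ on the links entering $i$ by

$$
\ell^i_e(b)=
\begin{cases}
\lceil b(\nabla_e\psi)^2\rceil,&b\le T,\\
T,&b>T.
\end{cases}
$$

Fix $a\in[1,T]$. For $1\le t<a\psi_i^2$, define $b=b(i,t,a)$ by

$$
\frac1a+\frac1b=\frac{\psi_i^2}t .
\tag{B.2}
$$

Then $1<b<\infty$. For $e=(j,i)$, the Cauchy–Schwarz inequality gives

$$
\psi_i^2\le(\psi_j+\nabla_e\psi)^2\le\Bigl(\frac1a+\frac1b\Bigr)\bigl(a\psi_j^2+b(\nabla_e\psi)^2\bigr),
$$

and hence

$$
t\le a\psi_j^2+b(\nabla_e\psi)^2 .
\tag{B.3}
$$

It follows that the kernel $K_{i,t}^{d+\ell^i(b)}$ reads only messages in $Z_a$. If $b\le T$, it reads $\theta_j(s)$ only for $s\le t-1-\ell^i_e(b)$, and (B.3) gives $s<a\psi_j^2$. If $b>T$, it reads no neighbor's message, because $t<T$. The agent's own earlier messages lie in $Z_a$ in both cases.

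Construct an auxiliary transcript law by substituting these kernels for $K^d_{i,t}$ whenever $1\le t<a\psi_i^2$, and keeping all other kernels. Kernels at time $0$ read no messages, and $Z_a$ contains no message of Agent $p$. Under the auxiliary law, $Z_a$ therefore has a distribution $\mathbb Q_a$ that does not depend on $H_p$. Data processing and the chain rule yield

$$
\begin{aligned}
I(H_p;Z_a)&\le\mathbb E\,\mathrm{KL}\bigl(\mathrm{Law}(Z_a\mid H_p)\,\|\,\mathbb Q_a\bigr)\\
&\le\sum_i\ \sum_{1\le t<a\psi_i^2}D_{i,t}\bigl(\ell^i(b(i,t,a))\bigr).
\end{aligned}
$$

Integrate this inequality against $da/a^2$. For fixed $i$ and $t$, the map $a\mapsto b$ in (B.2) is injective and satisfies $|da|/a^2=|db|/b^2$. All terms are nonnegative, so we may enlarge the range of $b$ to $[1,\infty)$ and apply (B.1):

$$
\begin{aligned}
\int_1^TI(H_p;Z_a)\frac{da}{a^2}
&\le\int_1^\infty\sum_i\sum_{t\ge1}D_{i,t}(\ell^i(b))\,\frac{db}{b^2}\\
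&\le\int_1^T\bigl(b\,\mathcal D(\psi)+|\varepsilon|\bigr)\frac{db}{b^2}+\int_T^\infty T|\varepsilon|\frac{db}{b^2}\\
&\le\mathcal D(\psi)\log T+2|\varepsilon| .\qquad∎
\end{aligned}
$$
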